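\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\Hh}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\tg}{\widetilde g}
\newcommand{\sg}{\sigma_\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for Distributed Stochastic Composite Mirror Descent over Time-Varying Networks with Communication Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained composite optimization by agents that exchange noisy messages over a time-varying network. Yu, Ho, Yuan and Liu proposed the mirror descent method DSCMD-N for this problem and gave a six-term bound on its expected error. We derive that bound from two elementary lemmas. The first compares each update with the noiseless average of the neighbors' states. The second controls disagreement by telescoping the sum of pairwise distances between agents, so no mixing theorem or product of weight matrices is needed. The resulting bound is stronger: three of the six terms disappear, and none of the other constants increases. The high probability bound and the rate $O(1/\sqrt T)$ follow from the same computation.
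\end{abstract}

\section{Introduction}
In distributed optimization, a group of agents minimizes a sum of private cost functions by alternating local steps with averaging over a network. The subgradient method of this type was analyzed in \cite{NO}, its stochastic projected version in \cite{RNV}, and a composite mirror descent version in \cite{YHHX}. Real links corrupt the messages they carry, and almost sure convergence of Euclidean projection methods in this situation was studied in \cite{SNS}.

Yu, Ho, Yuan and Liu \cite{YHYL} obtained explicit error bounds over noisy links for the composite problem
\begin{equation}\label{problem}
\min_{x\in\X}\ F(x)=\sum_{i=1}^N F_i(x),\qquad F_i=f_i+\chi_i ,
\end{equation}
where agent $i$ holds a convex cost $f_i$ and a convex regularizer $\chi_i$. For their method DSCMD-N, with stepsizes $\alpha_t$ and noise magnitudes $r_t$, the main theorem \cite[Theorem 1]{YHYL} states that the time average $\hat x_l^T$ of any agent $l$ satisfies
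\begin{equation}\label{old}
\E[F(\hat x_l^T)]-F(x^*)\le \frac{C_1}{T}+\frac{C_2}{T\alpha_T}
+\frac1T\sum_{t=0}^T\Big(C_3\alpha_t+C_4r_t+C_5\frac{r_t}{\alpha_t}+C_6\frac{r_t^2}{\alpha_t}\Big),
\end{equation}
with explicit nonnegative constants. The proof there uses six auxiliary lemmas. It also imports a geometric convergence estimate for the products $P^tP^{t-1}\cdots P^s$ of weight matrices, which goes back to \cite{NO,NOOT}. The later high probability theory in \cite{YSY}, for noiseless links, relies on the same estimate. The recent simplified analysis in \cite{QZMZ} concerns a different algorithm, with smooth costs and a fixed symmetric weight matrix. We know of no other proof of \eqref{old}.

This paper addresses three questions. (i) Can \eqref{old} be proved without estimating matrix products? (ii) How should one treat noisy averages that fall outside $\X$? (iii) Which of the six terms are needed? The contributions are as follows.

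(1) We bound the accumulated disagreement directly (Lemma \ref{dis}). Averaging lowers the sum of pairwise distances by at least the weighted length of the links used, and the triangle inequality does the rest. The closest ideas we know are the variance potential of \cite{NOOT}, the total $s$-energy of \cite{Cha} at $s=1$, and the weighted sums of sorted scalar states in \cite{HT}. In dimension one our potential is such a weighted sum.

(2) We compare each update with the noiseless average, which always lies in $\X$ (Lemma \ref{step}). The link noise then enters as an error in the subgradient. The computation is the standard one for composite mirror descent \cite{CT,DSST}, and the analogy between link noise and gradient noise appears for gradient descent in \cite{LM}. This comparison also closes a gap in \cite{YHYL} (Remark \ref{gap}).

(3) We obtain \eqref{old} with $C_1=C_4=C_6=0$, the same $C_2$ and $C_5$, and a coefficient of order $N^3$ where $C_3$ is of order $N^5$ (Theorem \ref{main} and Corollary \ref{recover}). For this we begin the summation at a time chosen as in Riesz's rising sun lemma \cite{Riesz}. The proof of Theorem \ref{main} uses nothing beyond elementary convexity and the Cauchy--Schwarz, Jensen and Minkowski inequalities.

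\medskip
\textbf{Notation and terminology:}
We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^n$ and $\|\cdot\|_*$ for its dual; in the Euclidean case they coincide. The $(i,j)$ entry of a matrix $P$ is $P_{ij}$. Sums over $i,j,k$ run over $\V=\{1,\dots,N\}$, and empty sums are zero. For a differentiable function $\Phi$, the Bregman divergence is $D_\Phi(u,v)=\Phi(u)-\Phi(v)-\ip{\nabla\Phi(v)}{u-v}$.

\section{Problem setting and preliminaries}
The set $\X\subset\mathbb R^n$ is nonempty, convex and compact, and $x^*$ is a solution of \eqref{problem}. At time $t$ the agents use a given nonnegative weight matrix $P^t$, with links $E^t=\{(i,j):P^t_{ij}>0\}$. Agent $i$ receives the state of agent $j$ with additive error $r_t\xi_{ij}^t$. It then requests a stochastic subgradient $\tg_i^t$ at the point $y_i^t$ defined in \eqref{alg1} below. Let $\Hh_t$ be the $\sigma$-algebra of the history just before the requests of time $t$.

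\begin{ass}\label{a1}
Each $P^t$ is doubly stochastic with positive diagonal, and its positive entries are at least $\theta\in(0,1)$. There is an integer $B\ge1$ such that $(\V,\bigcup_{t\in I}E^t)$ is strongly connected for every \emph{block} $I=\{sB+1,\dots,(s+1)B\}$, $s=0,1,\dots$.
\end{ass}

\begin{ass}\label{a2}
Each $f_i$ is convex and has, at every point of $\X$, a subgradient of dual norm at most $G_f$. The oracle satisfies
\[
g_i^t:=\E[\tg_i^t\mid\Hh_t]\in\partial f_i(y_i^t),\qquad \E[\|\tg_i^t\|_*^2\mid\Hh_t]\le G_f^2 .
\]
Each $\chi_i$ is convex and $G_\chi$-Lipschitz on $\X$.
\end{ass}

\begin{ass}\label{a3}
$\E\|\xi_{ij}^t\|^2\le\nu$ for all $i,j,t$.
\end{ass}

\begin{ass}\label{a4}
The mirror map $\Phi:\mathbb R^n\to\mathbb R$ is differentiable and $\sg$-strongly convex. We have $\|\nabla\Phi(u)-\nabla\Phi(v)\|_*\le L_\Phi\|u-v\|$ on a set $\Omega$ containing $\X$ and the points $y_i^t$. For each $u\in\X$, the function $D_\Phi(u,\cdot)$ is convex on $\X$.
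\end{ass}

\begin{rmk}
These are the hypotheses used in \cite{YHYL}, with two conventions made explicit. There the oracle conditions are stated on $\X$ but applied at $y_i^t$, which is treated as known under the conditioning. Likewise, $\Omega$ is left unspecified and the Lipschitz bound is applied at noisy points. We do not need the independence between links assumed there, nor separate convexity of $D_\Phi$ outside $\X$.
\end{rmk}

Throughout, we put
\[
D_{\Phi,\X}^2=\max_{u,v\in\X}D_\Phi(u,v),\quad R=\sqrt{2/\sg}\,D_{\Phi,\X},\quad G=G_f+G_\chi,\quad K=\frac{N^2B}{\theta}.
\]
Strong convexity gives $D_\Phi(u,v)\ge\frac{\sg}2\|u-v\|^2$, so the diameter $D_\X$ of $\X$ is at most $R$. Since $F$ is $NG$-Lipschitz on $\X$,
\begin{equation}\label{trivial}
F(x)-F(x^*)\le NGR\qquad(x\in\X).
\end{equation}
The following classical inequality is used only for the high probability bound.

\begin{lem}[Azuma--Hoeffding \cite{Az}]\label{azuma}
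Let $\delta\in(0,1)$. A sum of at most $T$ martingale differences, each bounded in absolute value by $c$, is at most $c\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.
\end{lem}

\section{DSCMD-N algorithm: main convergence results}
Starting from points $x_i^0$, the method of \cite{YHYL} performs the updates
\begin{align}
y_i^t&=\sum_jP^t_{ij}\,(x_j^t+r_t\xi_{ij}^t),\label{alg1}\\
x_i^{t+1}&=\arg\min_{x\in\X}\Big\{\ip{\tg_i^t}{x}+\frac1{\alpha_t}D_\Phi(x,y_i^t)+\chi_i(x)\Big\}.\label{alg2}
\end{align}
Agent $l$ outputs $\hat x_l^T=\frac1T\sum_{t=1}^Tx_l^t$. For $t\ge1$ all states lie in $\X$. We define the noiseless averages and the disagreement by
\[
z_i^t=\sum_jP^t_{ij}x_j^t\in\X,\qquad d_t=\max_{i,j}\|x_i^t-x_j^t\|.
\]
The first lemma describes one update in terms of
\begin{gather*}
b_i^t=\|\nabla\Phi(y_i^t)-\nabla\Phi(z_i^t)\|_*,\qquad
q_i^t=\frac{\alpha_t(\|\tg_i^t\|_*+G_\chi)+b_i^t}{\sg},\\
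m_i^t=\ip{g_i^t-\tg_i^t}{z_i^t-x^*}.
\end{gather*}

\begin{lem}\label{step}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, for all $i,l\in\V$ and $t\ge1$ we have $\|x_i^{t+1}-z_i^t\|\le q_i^t$ and
\begin{multline}\label{onestep}
F_i(x_l^t)-F_i(x^*)\le\frac{D_\Phi(x^*,z_i^t)-D_\Phi(x^*,x_i^{t+1})+Rb_i^t}{\alpha_t}\\
+Gd_t+(\|\tg_i^t\|_*+2G)\,q_i^t+m_i^t .
\end{multline}
\end{lem}

\begin{proof}
Drop the indices $i,t$, and write $x^+=x_i^{t+1}$ and $w=x_l^t$. For $u\in\X$, the optimality condition for \eqref{alg2} gives
\begin{align}
\alpha\big[\ip{\tg}{x^+-u}+\chi(x^+)-\chi(u)\big]
&\le\ip{\nabla\Phi(y)-\nabla\Phi(x^+)}{x^+-u}\notag\\
&\le b\|x^+-u\|+\ip{\nabla\Phi(z)-\nabla\Phi(x^+)}{x^+-u}.\label{opt}
\end{align}
For $u=z$, the last inner product is at most $-\sg\|x^+-z\|^2$, and so $\|x^+-z\|\le q$. Strong convexity also gives $\|y-z\|\le b/\sg\le q$.

For $u=x^*$, the last inner product expands to $D_\Phi(x^*,z)-D_\Phi(x^*,x^+)-D_\Phi(x^+,z)$. Hence the bracket in \eqref{opt} is at most the fraction in \eqref{onestep}. To bound the bracket from below, note that $\|g\|_*\le G_f$ and $\|z-w\|\le d$. Therefore
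\begin{align*}
\ip{\tg}{x^+-x^*}&=\ip{g}{y-x^*}+\ip{g}{z-y}+\ip{\tg}{x^+-z}-m\\
&\ge f(y)-f(x^*)-(G_f+\|\tg\|_*)q-m,\\
f(y)&\ge f(w)-G_f(q+d),\\
\chi(x^+)&\ge\chi(w)-G_\chi(q+d).
\end{align*}
Adding these three inequalities proves \eqref{onestep}.
\end{proof}

The second lemma is deterministic and does not depend on how the states in $\X$ are produced.

\begin{lem}\label{dis}
Under Assumption \ref{a1}, let $p_t=\sum_i\|x_i^{t+1}-z_i^t\|$. Then, for $0\le\tau\le T$,
\[
\sum_{t=\tau+1}^Td_t\le K\Big(R+\frac2N\sum_{t=\tau+1}^Tp_t\Big).
\]
\end{lem}

\begin{proof}
We may assume $N\ge2$. For $v=(v_1,\dots,v_N)$ put $V(v)=\sum_{i,k}\|v_i-v_k\|$. Omitting the index $t$, convexity of the norm and the unit column sums of $P$ give
\begin{gather*}
V(z)\le\sum_i\sum_{k\ne i}\sum_jP_{kj}\|z_i-x_j\|=\sum_{i,j}(1-P_{ij})\|z_i-x_j\|,\\
\sum_{i,j}\|z_i-x_j\|\le\sum_{i,j,k}P_{ik}\|x_k-x_j\|=V(x).
\end{gather*}
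Thus $\sum_{i,j}P_{ij}\|z_i-x_j\|\le V(x)-V(z)$. The triangle inequality gives $V(x^{t+1})\le V(z^t)+2(N-1)p_t$. Consequently
\begin{equation}\label{length}
\ell_t:=p_t+\sum_{(i,j)\in E^t}\|z_i^t-x_j^t\|\le\frac{V(x^t)-V(x^{t+1})+2Np_t}{\theta}.
\end{equation}

Fix a block $I$. For each $t\in I$, join $x_j^t$ to $z_i^t$ whenever $(i,j)\in E^t$, and join each $z_i^t$ to $x_i^{t+1}$. These segments have total length $\sum_{s\in I}\ell_s$. They form a connected graph: the points of each agent lie on a path because $(i,i)\in E^t$, and the links of the block connect these $N$ paths. Hence $d_t\le\sum_{s\in I}\ell_s$ for all $t\in I$.

Fewer than $2B$ of the times $\tau+1,\dots,T$ lie outside the blocks contained in this range, and for those times we use $d_t\le R$. Telescoping \eqref{length}, with $0\le V(x^t)\le N(N-1)R$, yields
\[
\sum_{t=\tau+1}^Td_t\le2BR+B\sum_{t=\tau+1}^T\ell_t\le\frac B\theta\Big(2R+N(N-1)R+2N\sum_{t=\tau+1}^Tp_t\Big).
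\]
Finally, $2+N(N-1)\le N^2$.
\end{proof}

We can now prove the main result. The constants $C_2$ and $C_5$ below are exactly those of \cite{YHYL}.

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold, let $\{\alpha_t\}$ be positive and non-increasing, and let $r_t\ge0$. Then, for every $l\in\V$ and $T\ge1$,
\[
\E[F(\hat x_l^T)]-F(x^*)\le\mathcal B_T:=\frac{C_2}{T\alpha_T}+\frac{C_3'}{T}\sum_{t=1}^T\alpha_t+\frac{C_5}{T}\sum_{t=1}^T\frac{r_t}{\alpha_t},
\]
where
\[
C_2=ND_{\Phi,\X}^2,\qquad C_3'=\frac{6N(K+1)G^2}{\sg},\qquad C_5=NRL_\Phi\sqrt\nu .
\]
\end{thm}

\begin{proof}
Put
\[
\Delta_t=F(x_l^t)-F(x^*),\qquad \beta_t=L_\Phi\sqrt\nu\,r_t,\qquad A=\frac{2G}{\sg}\sum_{t=1}^T\alpha_t .
\]
By convexity of $F$, it suffices to show $\sum_{t=1}^T\E\Delta_t\le T\mathcal B_T$. If $R>A$, then $R>2GT\alpha_T/\sg$, so $C_2/\alpha_T=N\sg R^2/(2\alpha_T)\ge TNGR$, and \eqref{trivial} finishes the proof. We therefore assume $R\le A$.

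\emph{Summation.} Let $0\le\tau\le T$ be deterministic, and set $W_t=\sum_iD_\Phi(x^*,x_i^t)\in[0,C_2]$. Convexity of $D_\Phi(x^*,\cdot)$ and double stochasticity give $\sum_iD_\Phi(x^*,z_i^t)\le W_t$. Since $1/\alpha_t$ is non-decreasing, summation by parts gives $\sum_{t=\tau+1}^T(W_t-W_{t+1})/\alpha_t\le C_2/\alpha_T$. Sum \eqref{onestep} over $i$ and $t$, and apply Lemma \ref{dis} with $p_t\le\sum_iq_i^t$:
\begin{equation}\label{path}
\sum_{t=\tau+1}^T\Delta_t\le\frac{C_2}{\alpha_T}+NGKR
+\sum_{t=\tau+1}^T\sum_i\Big[\frac{Rb_i^t}{\alpha_t}+\big(\|\tg_i^t\|_*+2G+2GK\big)q_i^t+m_i^t\Big].
\end{equation}
We have $\E[m_i^t\mid\Hh_t]=0$ and $b_i^t\le L_\Phi r_t\sum_jP^t_{ij}\|\xi_{ij}^t\|$. By Minkowski's inequality, the root mean squares of $b_i^t$ and $q_i^t$ are at most $\beta_t$ and $(G\alpha_t+\beta_t)/\sg$. That of the factor multiplying $q_i^t$ is at most $(2K+3)G$. So Cauchy--Schwarz gives
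\begin{equation}\label{tail}
\sum_{t=\tau+1}^T\E\Delta_t\le\frac{C_2}{\alpha_T}+NGKR+NR\sum_{t=\tau+1}^T\frac{\beta_t}{\alpha_t}
+NG(2K+3)\sum_{t=\tau+1}^T\frac{G\alpha_t+\beta_t}{\sg}.
\end{equation}

\emph{Choice of $\tau$.} Let $\tau\in\{0,\dots,T\}$ maximize $S_\tau=\sum_{t=1}^\tau(\beta_t/\alpha_t-G)$. From $S_\tau\ge S_0=0$ and \eqref{trivial},
\begin{equation}\label{head}
\sum_{t=1}^\tau\Delta_t\le\tau NGR\le NR\sum_{t=1}^\tau\frac{\beta_t}{\alpha_t}.
\end{equation}
From $S_t\le S_\tau$ and summation by parts, with $\alpha_{T+1}$ read as $0$,
\[
\sum_{t=\tau+1}^T(\beta_t-G\alpha_t)=\sum_{t=\tau+1}^T(\alpha_t-\alpha_{t+1})(S_t-S_\tau)\le0 .
\]
Hence the last sum in \eqref{tail} is at most $A$. Adding \eqref{tail} and \eqref{head}, and using $R\le A$, we obtain
\[
\sum_{t=1}^T\E\Delta_t\le\frac{C_2}{\alpha_T}+3NG(K+1)A+NR\sum_{t=1}^T\frac{\beta_t}{\alpha_t}=T\mathcal B_T.\qedhere
\]
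\end{proof}

Taking $\tau=0$ in \eqref{tail} already gives a bound of the form \eqref{old}. The choice of $\tau$ serves only to remove the term in $\sum_tr_t$, whose coefficient would involve $L_\Phi/\sg$. It lets us recover the original theorem with its stated constants.

\begin{cor}[{\cite[Theorem 1]{YHYL}}]\label{recover}
Under the hypotheses of Theorem \ref{main}, inequality \eqref{old} holds with any $C_1,C_4,C_6\ge0$, with $C_2$ and $C_5$ as above, and with
\[
C_3=\Big[\Big(4N+\frac{2N^2\omega}{1-\gamma}\Big)\big((N+1)G_f+NG_\chi\big)+NG_\chi\Big]\frac{G}{\sg}+\frac{NG_f^2}{2\sg},
\]
where $\omega=(1-a)^{-2}$, $\gamma=(1-a)^{1/B}$ and $a=\theta/(4N^2)$.
\end{cor}

\begin{proof}
Since $1-\gamma\le-\log\gamma\le a/(B(1-a))$, we have $\omega/(1-\gamma)\ge B/a=4K$. As $K\ge1$,
\[
C_3\ge(4N^2+8N^3K)G^2/\sg\ge N(4+8K)G^2/\sg\ge C_3'.\qedhere
\]
\end{proof}

\begin{rmk}\label{gap}
Lemma 3 of \cite{YHYL} asserts that $\E\|x_i^{t+1}-y_i^t\|\le G\alpha_t/\sg$. Its proof uses $y_i^t$ as a test point in the optimality condition, which requires $y_i^t\in\X$, and the assertion can fail otherwise. Take $\X=[0,1]$, $\Phi(x)=x^2/2$, $f_i=\chi_i=0$, $\tg_i^t=0$, and let all initial states and all $\xi_{ij}^t$ equal $1$. Then $G=0$, but $|x_i^{t+1}-y_i^t|=r_t$. Corollary \ref{recover} shows that the theorem is nevertheless true as stated.
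\end{rmk}

Inequality \eqref{path} holds along sample paths, so it also gives the high probability bound. By the comparison $C_3'\le C_3$, the next statement contains \cite[Theorem 2]{YHYL}.

\begin{thm}\label{prob}
In the setting of Theorem \ref{main}, suppose also that $\|\tg_i^t\|_*\le G_f$ and $\|\xi_{ij}^t\|^2\le\nu$ almost surely. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F(\hat x_l^T)-F(x^*)\le\mathcal B_T+2\sqrt2\,NG_fD_\X\sqrt{\frac{\log(1/\delta)}{T}}.
\]
\end{thm}

\begin{proof}
The root mean square bounds that led from \eqref{path} to \eqref{tail} now hold almost surely. The proof of Theorem \ref{main} therefore applies without expectations, except that the term $\sum_{t=\tau+1}^TM_t$ remains, where $M_t=\sum_im_i^t$. The time $\tau$ is deterministic, $M_t$ is $\Hh_{t+1}$-measurable, $\E[M_t\mid\Hh_t]=0$, and $|M_t|\le2NG_fD_\X$ because $z_i^t\in\X$. Apply Lemma \ref{azuma} and divide by $T$.
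\end{proof}

\section{Convergence rates of DSCMD-N}
For polynomially decaying stepsizes and noise, one formula covers all the exponents considered in \cite[Proposition 1]{YHYL}.

\begin{cor}\label{rates}
Let $\alpha_t=(t+1)^{-\kappa_1}$ and $r_t=(t+1)^{-\kappa_2}$, with $0<\kappa_1<\kappa_2\le1$. Then the quantity $\mathcal B_T$ in Theorems \ref{main} and \ref{prob} satisfies
\[
\mathcal B_T\le\frac{2^{\kappa_1}C_2}{T^{1-\kappa_1}}+\frac{C_3'}{(1-\kappa_1)T^{\kappa_1}}+\frac{C_5}{(1-\kappa_2+\kappa_1)T^{\kappa_2-\kappa_1}} .
\]
In particular, $(\kappa_1,\kappa_2)=(1/2,1)$ gives $\mathcal B_T\le(\sqrt2\,C_2+2C_3'+2C_5)/\sqrt T$.
\end{cor}

\begin{proof}
Use $T+1\le2T$ in the first term. In the other two, use $\sum_{t=1}^T(t+1)^{-\kappa}\le\int_0^Ts^{-\kappa}\,ds=T^{1-\kappa}/(1-\kappa)$, with $\kappa=\kappa_1$ and $\kappa=\kappa_2-\kappa_1$.
\end{proof}

\section{Conclusion}
The error bounds for DSCMD-N follow from one optimality condition, tested at two points of $\X$, and one telescoping inequality for pairwise distances. The link noise contributes only through the average of $r_t/\alpha_t$, with a coefficient that does not depend on $B$ or $\theta$. Lemma \ref{dis} holds for every norm and for arbitrary perturbations within $\X$, so it is also available for other methods based on doubly stochastic averaging.

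\end{document}
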